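# Counting Crossings: A Short Proof of the Exponential Gain of Component-Aware WalkSAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in Markov Logic Networks often runs WalkSAT on a formula with many connected components. The main theorem of the Tuffy paper says that ignoring the components costs at least $2^{nr/(2+r)}$ extra steps, where $r$ compares how easily $n$ of them are broken and repaired. We give a short proof by counting steps: every step that breaks a component must be matched by one that repairs it, and the counts add up by the binomial theorem. This gives (1) the hitting-time bound of the original proof, improved to the sharp value $2(1+r)^{n-1}-1$, and, with one further estimate, (2) a bound on the difference between the two running times, which the original proof does not examine. Read literally, the printed theorem fails when its bound is small or the start is almost always optimal. We add one proviso for each case and show that neither can be dropped.

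## 1. INTRODUCTION

Markov Logic Networks describe a probability distribution by weighted logical rules. To find a most likely world, an inference engine grounds the rules into weighted clauses and searches for a cheapest assignment, typically with WalkSAT [7]. The clauses often fall into many components. In their work on Tuffy, Niu, Ré, Doan, and Shavlik [10] observed that remembering the best state of each component separately can make the search exponentially faster. Their Theorem 3.1 puts the expected saving at $2^m$ steps or more, where $m=nr/(2+r)$.

Their proof writes first-step equations for the expected hitting time and groups the states by the number of non-optimal components. It then picks a minimizing state in each group, derives a recurrence for the differences of successive minima, and shows that these differences double below a threshold. The conclusion is that plain WalkSAT needs $2^m$ steps from a non-optimal state.

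We reach this conclusion without hitting-time equations, extremal states, or a threshold. We count how often the number of non-optimal components goes up and down. These counts dominate the terms of a binomial expansion, and adding them gives the best possible bound.

The wording of the theorem in [10] goes beyond its proof, in which the running time of the component-aware algorithm never appears. The literal statement is in fact false: on a two-atom instance the expected saving is $3/4$, whereas $2^m=2^{2/3}$. We therefore prove two statements. The first is the bound that the original proof addresses, for all parameters. The second is the literal bound on the saving. It holds whenever $2^m\ge2$ and the $n$ components do not all start out optimal.

*Related Work.* The closest work is [10, Appendix B.5], which contains the only earlier argument for the theorem that we know. We keep its grouping of states and its one-step estimate, which we rederive as (1) below.

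The tools are classical. Balancing the flow across a cut is standard for Markov chains [8], and underlies the hitting-time formulas for trees and birth-and-death chains [1, Chapter 5]. Our extremal example is the jump chain of a biased Ehrenfest urn; passage times for such urns are studied in [3, 9]. Here the number of non-optimal components need not be a Markov chain, so we use inequalities in place of those formulas.

For search heuristics, exponential lower bounds are often derived from drift theorems in the tradition of Hajek [5]. Nearer to our approach, Doerr and Kötzing [4] add up the time spent on each level, and suggest using expected numbers of visits when levels can be revisited. Continuous-time descriptions of local search, which we use for the second statement, are also familiar [2]. Our proofs of the lower bounds invoke none of these results.

*Contributions, Validation, and Outline.* The paper has three parts.

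- In Section 3.1, we obtain the hitting-time bound by counting crossings. This short argument replaces the whole proof in [10].
- In Section 3.2, we supply the comparison with component-aware WalkSAT.
- In Section 4, we check that the bounds are attained and that the provisos are needed.

## 2. PRELIMINARIES

We recall the search procedure and the parameters of [10].

### 2.1 Weighted Clauses and Search

A *Markov Random Field* (MRF) $G$ is given here by a finite list of weighted clauses over Boolean atoms, with repetitions allowed. A *state* is a truth assignment. A clause is *violated* if it is false and has positive weight, or is true and has negative weight. The *cost* of a state is the total absolute weight of its violated clauses, and a state of least cost is *optimal*. Cost is additive over the connected components $G_1,\dots,G_N$, so a state is optimal exactly when all its components are.

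One step of WalkSAT picks a violated clause uniformly at random. With probability $1/2$ it flips a uniformly random atom of the clause. Otherwise it flips an atom of the clause that gives the lowest cost, breaking ties by a rule local to the component. As in the analysis of [10], there are no restarts.

Plain WalkSAT remembers the best global state seen. It finds an optimum at the first time $T$ at which all components are optimal together. *Component-aware* WalkSAT makes the same moves but remembers the best state of each component. It finds an optimum at the first time $\sigma$ by which every component has been optimal at least once. Thus $\sigma\le T$, and both have finite mean (Appendix A).

### 2.2 Parameters

Let $O_i$ be the set of optimal states of $G_i$, and let $S_i$ be the set of non-optimal states one flip away from $O_i$. For a state $x$ of $G_i$, let $v_i(x)$ count its violated clauses. Let $\alpha_i(x)$ and $\beta_i(x)$ be the probabilities that a step of WalkSAT on $G_i$ alone leads from $x$ into $O_i$ and into $S_i$, respectively. For $H\subseteq\{1,\dots,N\}$, put

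$$a=\min_{i\in H}\min_{x\in O_i}v_i(x)\beta_i(x),\qquad b=\max_{i\in H}\max_{x\in S_i}v_i(x)\alpha_i(x),\qquad r=\frac ab.$$

Throughout, $H$ is any set with $n=|H|\ge2$ and $r>0$, as in [10]. We write

$$m=\frac{nr}{2+r},\qquad L=2(1+r)^{n-1}-1.$$

The *level* of a state of $G$ is the number of components in $H$ that are not optimal. Nothing is assumed about the components outside $H$.

*Problem Description.* Theorem 3.1 of [10] asserts that $\mathbf E[T-\sigma]\ge2^m$. Its proof takes $H=\{1,\dots,N\}$ and argues that $\mathbf E[T]\ge2^m$ from a start at positive level. We treat both inequalities, for arbitrary $H$.

## 3. LOWER BOUNDS

We first bound $T$ (Section 3.1) and then $T-\sigma$ (Section 3.2).

### 3.1 Counting Crossings

The argument is easiest to see on one-atom components.

**Example 1** Fix positive integers $a$ and $b$, and let $H$ consist of all $n$ components. The $i$th component has one atom $X_i$, with $b$ copies of the clause $X_i$ of weight $a+1$ and $a$ copies of $\neg X_i$ of weight $1$. Its optimum is $X_i=\mathit{True}$, and $a,b$ agree with Section 2.2.

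Take $n=4$ and $a=b=1$, so that each step flips a uniformly random atom, and start at level 1. The walk steps from level 1 to level 0 exactly once. At level 1, going up is three times as likely as going down, so on average there are 3 steps from level 1 to level 2, and hence 3 steps back. At level 2 the odds are even, which gives 3 steps up to level 3 and 3 back. At level 3 the odds are one to three, which gives 1 step up and 1 back. The expected total is $1+2(3+3+1)=15$.

In general, the same count holds with inequalities.

THEOREM 3.1. *From any state of positive level,*

$$\mathbf E[T]\;\ge\;2(1+r)^{n-1}-1\;\ge\;2^{nr/(2+r)}.$$

Appendix B.1 gives the proof. By the Markov property, the theorem also applies at time $\sigma$. If the walk is at a positive level when component-aware WalkSAT finishes, then plain WalkSAT needs at least $L\ge2^m$ more steps in expectation. This holds for every $m$.

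### 3.2 Comparing the Two Algorithms

It remains to show that the level at time $\sigma$ is likely to be positive. The reason is that the other components keep breaking while the last one awaits its first repair.

THEOREM 3.2. *From any state of positive level,*

$$\mathbf E[T-\sigma]\;\ge\;\frac{(n-1)r}{(n-1)r+2}\,L.$$

*In particular, if $m\ge1$, the expected number of steps that component awareness saves is at least $2^{nr/(2+r)}$.*

A uniformly random start has positive level with probability $\pi=1-\prod_{i\in H}|O_i|/|\Omega_i|$, where $\Omega_i$ is the state space of $G_i$. For instance, $\pi\ge1/2$ as soon as one component in $H$ has a unique optimum.

COROLLARY 3.3. *From a uniformly random start, $\mathbf E[T-\sigma]$ is at least $\pi$ times the bound displayed in Theorem 3.2. If $\pi\ge1/2$ and $m\ge2$, it is at least $2^m$.*

Both statements are proved in Appendix B.2. For their information extraction benchmark, Niu et al. report $n=1196$ and $r=0.5$, so that $2^m=2^{239.2}$. With the same parameters, the bound of Theorem 3.2 exceeds $2^{700}$.

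## 4. VALIDATION

We test the bounds and their hypotheses on explicit instances. The calculations are in Appendix C.

### 4.1 Sharpness

In Example 1, started at level 1, we have $\mathbf E[T]=L$. Theorem 3.1 is therefore sharp for every $n$ and every rational $r$. For $n=2$, the example also attains the bound of Theorem 3.2: from every non-optimal state,

$$\mathbf E[T-\sigma]=\frac{r(1+2r)}{2+r}.$$

### 4.2 Effect of a Small Exponent

With $n=2$ and $r=1$, this saving is $1$ from a non-optimal start and $3/4$ from a uniform start. Both are below $2^m=2^{2/3}$, so the statement printed in [10] needs a proviso. With $r=3/2$, we have $m=6/7$ and a saving of $12/7<2^{6/7}$. Hence the condition $m\ge1$ in Theorem 3.2 cannot be relaxed even to $m\ge6/7$.

### 4.3 Effect of the Initial State

From an optimal start, $T=\sigma=0$. Choosing the start uniformly does not remove the need for a hypothesis, however large $m$ is.

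PROPOSITION 4.1. *For every $n\ge2$ and $\varepsilon>0$, there is an MRF with $n$ components such that $r\ge1/2$ for $H=\{1,\dots,n\}$, and yet $\mathbf E[T]<\varepsilon$ from a uniformly random start.*

## 5. CONCLUSION

The exponential cost of ignoring components follows from two facts. Near the optimum, breaking a component is more likely than repairing one, and every break must be repaired. Counting both kinds of step gives the sharp hitting-time bound. One further estimate turns it into a bound on the steps that component awareness saves.

# APPENDIX

## A. MATERIAL FOR PRELIMINARIES

A component in $H$ always has a violated clause. In an optimal state this follows from $a>0$, and in any other state the cost is positive. So the walk can be continued forever.

If $x$ is non-optimal and $x^*$ is optimal, some clause is violated at $x$ but not at $x^*$. That clause contains an atom on which the two states differ, and WalkSAT flips it with positive probability. An optimum is thus reachable from every state of a finite chain, which gives $\mathbf E[T]<\infty$.

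## B. MATERIAL FOR LOWER BOUNDS

### B.1 Theorem 3.1

PROOF OF THEOREM 3.1. Consider a state $x$ of level $k$ with $V$ violated clauses in total. The next step acts on $G_i$ with probability $v_i(x_i)/V$, and is then a step of WalkSAT on $G_i$. A non-optimal component can enter $O_i$ only from $S_i$, so

$$\Pr[\text{level rises}]\ge\frac{(n-k)a}{V},\qquad \Pr[\text{level falls}]\le\frac{kb}{V}.\tag{1}$$

Let $U_k$ and $D_k$ be the expected numbers of steps, among the first $T$, that go up and down from level $k$. Multiply (1) by the expected number of visits to $x$ before time $T$, and sum over the states of level $k$. This gives

$$U_k\ge\frac{(n-k)r}{k}\,D_k\qquad(1\le k<n).$$

The level starts positive, moves by at most one per step, and ends at $0$. Hence $D_1\ge1$. Also $D_{k+1}\ge U_k$, since each step from $k$ to $k+1$ is matched by the next step from $k+1$ to $k$. By induction,

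$$D_{k+1}\ge U_k\ge\binom{n-1}{k}r^k\qquad(1\le k<n).$$

Adding up the steps,

$$\mathbf E[T]\ge D_1+\sum_{k=1}^{n-1}(U_k+D_{k+1})\ge1+2\sum_{k=1}^{n-1}\binom{n-1}{k}r^k=L.$$

Finally, $n-1\ge n/2$ and $\ln(1+r)\ge 2r/(2+r)$, the latter by integrating $1/(1+r)\ge4/(2+r)^2$. Thus $L\ge2e^m-1\ge2^m$. □

### B.2 Theorem 3.2 and Corollary 3.3

PROOF OF THEOREM 3.2. Let $p$ be the probability that the level at time $\sigma$ is positive. Theorem 3.1, applied at time $\sigma$, gives $\mathbf E[T-\sigma]\ge pL$.

To bound $p$, let each violated clause be picked at rate $1$ in continuous time. The sequence of states has the same law, so $p$ is unchanged, but the components now move independently. Each component in $H$ leaves its optimal set at rate at least $a$ and enters it at rate at most $b$.

Wait until exactly one component $G_i$ in $H$ has never been optimal. Such a moment exists because the initial level is positive and components move one at a time. Condition on the past, reset the clock to $0$, and put $J=H\setminus\{i\}$ and $A=(n-1)a$.

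Let $\theta$ be the remaining time until the component-aware algorithm finishes. It is determined by the components outside $J$, so it is independent of those in $J$. Since $G_i$ must first enter $O_i$, we have $\Pr[\theta>t]\ge e^{-bt}$. Comparison with an exponential variable of rate $b$ gives $\mathbf E[e^{-(A+b)\theta}]\le b/(A+2b)$.

Let $f(t)$ be the probability that some component in $J$ is non-optimal at time $t$. This condition switches on at rate at least $A$. It switches off at rate at most $b$, since it can do so only when a single component in $J$ is non-optimal. Hence $f'\ge A(1-f)-bf$, and $f(0)\ge0$ gives

$$f(t)\ge\frac{A}{A+b}\left(1-e^{-(A+b)t}\right).$$

By independence, the conditional probability of finishing at a positive level is at least

$$\mathbf E[f(\theta)]\ge\frac{A}{A+b}\left(1-\frac{b}{A+2b}\right)=\frac{A}{A+2b}=\frac{(n-1)r}{(n-1)r+2}.$$

Averaging over the past gives the same bound for $p$, which proves the first claim.

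If $m\ge1$, then $(n-1)r=2m+(m-1)r\ge2m$, so $p\ge m/(m+1)$. Together with $L\ge2e^m-1$, this yields

$$\frac{\mathbf E[T-\sigma]}{2^m}\ge\frac{m}{m+1}\left(2(e/2)^m-2^{-m}\right).\tag{2}$$

The right side increases with $m$ and equals $(2e-1)/4>1$ at $m=1$. □

PROOF OF COROLLARY 3.3. Condition on the start, and use $T-\sigma\ge0$ when its level is $0$. For the second claim, the right side of (2) equals $(2e^2-1)/6>2$ at $m=2$. □

## C. MATERIAL FOR VALIDATION

### C.1 Equality in Example 1

In Example 1, (1) holds with equality, every step changes the level, and $T$ is the first visit to level $0$. From level $1$ we also have $D_1=1$ and $D_{k+1}=U_k$. Hence $\mathbf E[T]=L$.

Now let $n=2$, and take any non-optimal start. In Appendix B.2, $\theta$ is then exponential of rate $b$, while $f(0)=0$ and $f'=a(1-f)-bf$. The level at time $\sigma$ is $1$ if the component in $J$ is non-optimal, and $0$ otherwise. So $p=r/(2+r)$ and $\mathbf E[T-\sigma]=pL=r(1+2r)/(2+r)$.

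### C.2 Proposition 4.1

PROOF OF PROPOSITION 4.1. Let $\ell\ge2$ and $d=2^\ell-1$. The Hamming code $C\subset\{0,1\}^d$ has density $2^{-\ell}$, contains no two adjacent words, and contains a neighbor of every word outside it [6].

We take $n$ identical components with states $s=(x,y,z)\in\{0,1\}^\ell\times\{0,1\}^d\times\{0,1\}$. Each has $q=\ell+d+1\le2d$ atoms. Call $s$ *bad* if $y\in C$ or $(x,z)=(\mathbf 1,0)$, and *good* otherwise. With $M=2n^2\ell(2q+1)$, the clauses of a component are:

- $M$ copies of each unit clause $x_j$;
- the unit clauses $z$ and $\neg z$;
- for each state $s$, the clause $c_s$ on all $q$ atoms that is false only at $s$, in $2q$ copies if $s$ is good and $x\ne\mathbf 1$, and in one copy otherwise.

Give the unit clauses weight $1$. Choose positive weights for the $c_s$ so that good states cost $M\ell+2$ and bad states cost $M\ell+3$. The optimal states are then the good ones.

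At a good state with $x\ne\mathbf 1$, each of the $2q$ copies of $c_s$, when picked, moves $y$ into $C$ with probability at least $1/(2q)$. At a good state with $x=\mathbf 1$, the violated clause $\neg z$ leads to a bad state. So $a\ge1$. At a bad state, picking a violated clause $x_j$ keeps the state bad, and only two other clauses are violated. So $b\le2$ and $r\ge1/2$.

Now start anywhere. While some $x$-atom is false, a step fails to pick one of the clauses $x_j$ with probability at most $n(2q+1)/M=1/(2n\ell)$. With probability at least $1/2$, therefore, all $x$-atoms are true within $n\ell$ steps.

As long as they stay true, exactly $2n$ clauses are violated. A component is then made good by at most two moves: flip $z$ if $z=0$, and flip any $y$-atom if $y\in C$. Each such move has probability at least $1/(8n)$.

Thus, from every state, an optimum is reached within $n(\ell+2)$ steps with probability at least $\frac12(8n)^{-2n}$. The expected hitting time from every state is consequently at most $2n(\ell+2)(8n)^{2n}$. A uniform start is non-optimal with probability at most $2n2^{-\ell}$, so

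$$\mathbf E[T]\le4n^2(8n)^{2n}(\ell+2)\,2^{-\ell}.$$

This tends to $0$ as $\ell\to\infty$. □
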